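\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Ass}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\IV}{\langle X,X\rangle_1}
\newcommand{\hIV}{\widehat{\langle X,X\rangle}_1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\vs}{\varsigma}

\title{The Efficiency Bound for Volatility Inference\\ under Anticipating Times and Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence limits for integrated volatility when prices carry noise of standard deviation $\omega$ and the sampling rule can see the latent price a time $H=o(1/n)$ ahead. The rule is unknown, and is arbitrary except that each of $n$ equal time cells contains an observation. For Gaussian noise, and under growth conditions on $H$ and $\omega$, we find the local asymptotic minimax width around any continuous positive volatility curve, with its exact constant. The width has order $\{\omega n^{-1/2}+(H\log\frac1{nH})^{1/2}\}^{1/2}$, and the constant comes from a one-dimensional eigenvalue problem. Nonlinear recursive estimators, tuned to $H$, $\omega$ and the central curve, come arbitrarily close to it. Within this range the classical efficiency bound survives if and only if $nH\log\frac1{nH}=o(\omega^2)$. Otherwise no bias correction gives a centred normal limit at the optimal rate for all local models.
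\end{abstract}

\section{Introduction}

Much of high-frequency econometrics concerns a latent log price
\begin{equation}\label{eq:X}
dX_t=\mu_t\,dt+\sigma_t\,dW_t
\end{equation}
and its integrated volatility $\IV=\int_0^1\sigma_t^2\,dt$. If $X$ is seen without error at $n$ equally spaced times, the sum of squared returns estimates $\IV$ at rate $\sqrt n$. Transaction data depart from this ideal in two ways:
\begin{itemize}
\item[(a)] the recorded prices contain microstructure noise;
\item[(b)] the times of the records depend on the price.
\end{itemize}

The usual model for (a) is
\begin{equation}\label{eq:Y}
Y_i=X_{t_i}+\omega\xi_i,
\end{equation}
with standardized errors $\xi_i$. For exogenous times this model is well understood. The two scales method of Zhang et al.\ (2005) was followed by estimators with rate $n^{1/4}$ due to Zhang (2006), Barndorff-Nielsen et al.\ (2008), Jacod et al.\ (2009) and Xiu (2010). Gloter and Jacod (2001) and Rei\ss{} (2011) showed that, for Gaussian noise and regular sampling, the best asymptotic variance at this rate is $8\omega\int_0^1\sigma_t^3dt$. Altmeyer and Bibinger (2015) attained that variance under stochastic volatility.

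As for (b), Fukasawa (2010) and Li et al.\ (2014) found that endogenous times put a bias into the limit law of realized volatility. Li, Zhang and Zheng (2013) treated (a) and (b) together in a general setting. They obtained a biased limit at rates up to, but not including, $n^{1/4}$, and then estimated and removed the bias. Koike (2017) reached the rate $n^{1/4}$ and, for constant volatility and regular times, the classical bound. He also showed that endogeneity leaves the limit of pre-averaging estimators unchanged when the conditional durations converge. Bibinger and Mykland (2016) came to a similar conclusion for multi-scale estimators.

These results on (b) take the $t_i$ to be stopping times, which excludes a natural kind of endogeneity. Suppose that a trade is triggered at a stopping time $T_i$ but executes against a quote that is $H$ time units old. The record is then a noisy value of $X$ at $t_i=T_i-H$, and $t_i$ was selected with knowledge of the next $H$ units of the path. A trader with short-lived private information has the same effect. Unrestricted anticipation can be very damaging: Davis et al.\ (2018) show that sums of squared Brownian increments along random partitions can converge to any prescribed nondecreasing process. We ask how accurately $\IV$ can be estimated from noisy prices when the look-ahead $H$ is short and the sampling rule is unknown.

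We answer this with an exact local minimax bound, for Gaussian noise, $H=o(1/n)$, and the growth conditions C(5)--C(6) below. Two scales enter:
\begin{equation}\label{eq:scales}
\rho=\frac{\omega}{\sqrt n},\qquad h=\Big(2H\log\frac1{nH}\Big)^{1/2}.
\end{equation}
The best half-width of a confidence interval has order $(h+\rho)^{1/2}$. Let $z$ be the relevant normal quantile and $\sigma_0$ the volatility curve around which we localize. The bound passes continuously from the classical value $z(8\rho\int\sigma_0^3)^{1/2}$ when $h\ll\rho$ to
\[
\Big(\frac{8zh}{\sqrt3}\Big)^{1/2}\Big(\int_0^1\sigma_0^{8/3}dt\Big)^{3/4}
\]
when $\rho\ll h$, and we identify it throughout the transition. Unless $h\ll\rho$, the bias due to the times cannot be removed at the optimal rate.

Several ingredients come from other problems. The criterion is that of Huber (1968), and the balance of worst-case bias against variance follows him and Donoho (1994). The scale $h$ is a local form of L\'evy's modulus, which Bayraktar and Zhou (2013) identified as the value of look-ahead in optimal stopping. In the noiseless limit our estimator is close to the truncated variation studied by \L ochowski and Mi\l o\'s (2013). The control problem behind it is that of rebalancing under linear and quadratic costs, see Liu et al.\ (2017). Our least favourable perturbations extend the cubic shadow prices of Kallsen and Muhle-Karbe (2015). What links these ideas to sampling is a rejection scheme, Lemma \ref{lem:select}, by which the choice of times moves each recorded price by almost $\sigma h$ without changing the law of the times.

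Section 2 describes the model and Section 3 states the results. Section 4 concludes, and the Appendix contains the proofs.

\section{Setup and assumptions}

The look-ahead $H=H_n\ge0$ and the noise level $\omega=\omega_n\ge0$ are nonrandom. We put $h=0$ if $H=0$, and
\[
r=(h+\rho)^{1/2}.
\]
The $j$th \emph{cell} is the interval $((j-1)/n,j/n]$.

\begin{Ass}\label{ass}
Equations \eqref{eq:X} and \eqref{eq:Y} hold on a space with a filtration $(\cF_t)_{t\ge0}$ satisfying the usual conditions. For this filtration $W$ is a Brownian motion, $X$ is adapted, and $\mu,\sigma$ are progressively measurable. The times $0<t_1<t_2<\cdots$ tend to infinity, and each $T_i=t_i+H$ is a stopping time. The data are the pairs $(t_i,Y_i)$ with $t_i\le1$.
\end{Ass}

Fix a continuous function $\sigma_0:[0,1]\to(0,\infty)$, extended as a constant after time $1$. Fix also a number $\bar\mu\ge0$, a function $\varpi\ge0$ with $\varpi(0+)=0$, and a noise law with mean $0$, variance $1$ and finite fourth moment. For $0<\eta<1$, let $\cM_n(\eta)$ be the class of all models that satisfy Assumption \ref{ass} and the following conditions.
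\begin{itemize}
\item[C(1).] $|\mu_t|\le\bar\mu$ and $E(\mu_t-\mu_s)^2\le\varpi(|t-s|)$.
\item[C(2).] $|\sigma_t/\sigma_0(t)-1|\le\eta$.
\item[C(3).] Each of the cells $1,\dots,n$ contains at least one $t_i$.
\item[C(4).] Each $\xi_i$ has the given law, is $\cF_{T_i}$-measurable, and is independent of $\cF_{T_i-}$.
\end{itemize}
The case $H=0$ is ordinary endogenous sampling. No functional of the times is assumed to converge, and $\sigma$ need not be continuous. Condition C(4) covers i.i.d.\ noise that is independent of everything else. It also lets the times and the volatility respond to prices already recorded.

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. Define $R_n(\eta)$ as the infimum of the numbers $R$ for which some estimator $S$ satisfies
\begin{equation}\label{eq:risk}
P(S-\IV>R)\le\alpha\quad\text{and}\quad P(S-\IV<-R)\le\alpha\qquad\text{in every model of }\cM_n(\eta).
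\end{equation}
Thus $S\pm R$ are confidence limits with error at most $\alpha$ on each side. As usual in local minimax theory, $S$ may depend on the parameters of the class, including $\sigma_0$.

\section{Main results}

We first state the bound and then construct estimators that approach it.

\subsection{The efficiency bound}

For $\theta,\varrho\ge0$ put
\begin{equation}\label{eq:E}
\cE(\theta,\varrho)=\inf_\pi\Big\{\theta\int|\pi'|+\int y^2\pi+\frac{\varrho^2}4\int\frac{(\pi')^2}{\pi}\Big\}.
\end{equation}
The infimum is over absolutely continuous probability densities on $\mathbb R$ with finite second moment and finite Fisher information. Define
\begin{equation}\label{eq:R}
\cR(\sigma_0;h,\rho)=\inf_{\lambda>0}\Big\{\frac{z^2}\lambda+\lambda\int_0^1\Big[\rho\sigma_0^3+\cE\Big(\frac{h\sigma_0^4}\lambda,\rho\sigma_0^3\Big)\Big]dt\Big\}.
\end{equation}
We write $\cR_n$ for its value at the scales \eqref{eq:scales}. The variational problem has the following solution.

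\begin{Pro}\label{pro}
(i) Let $\varrho>0$. For $b\ge0$, let $\Lambda(b)$ be the lowest eigenvalue of $-\varrho^2f''+y^2f$ on $(b,\infty)$ with $f'(b)=0$, and let $f>0$ be its eigenfunction. There is a unique $b$ with $b\Lambda(b)-b^3/3=\theta$. For this $b$ we have $\cE(\theta,\varrho)=\Lambda(b)$, and the infimum is attained by $\pi_*(y)\propto f(|y|\vee b)^2$.

(ii) $\cE(0,\varrho)=\varrho$ and $\cE(\theta,0)=(3\theta/2)^{2/3}$.

(iii) As a function of $(h,\rho)\in[0,\infty)^2$, $\cR$ is continuous, nondecreasing, homogeneous of degree $1/2$, and strictly increasing in $h$.
\end{Pro}

We use two growth conditions.
\begin{itemize}
\item[C(5).] $nH\to0$, $r\to0$ and $nr^2\to\infty$.
\item[C(6).] Either $h=o(\rho)$, or both $\log\frac1{nH}\big/\log\log n\to\infty$ and $nr^2/\log^2n\to\infty$.
\end{itemize}
Both hold when $\omega>0$ is fixed and $nH\to0$. They also hold when $H=n^{-\gamma}$ with $1<\gamma<2$ and $\omega_n$ is any bounded sequence, including $\omega_n=0$.

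\begin{Thm}\label{thm:bound}
Assume C(5) and C(6), and let the noise law be standard normal. Then
\[
\lim_{\eta\downarrow0}\liminf_{n\to\infty}\frac{R_n(\eta)}{\cR_n}
=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{R_n(\eta)}{\cR_n}=1 .
\]
The upper bound needs neither C(6) nor normality.
\end{Thm}

The proof is in Section \ref{sec:bound}. The models used for the lower bound have no drift and exactly $n$ observations. Their times satisfy $|t_j-j/n|\le1/(n\log n)$, so the grid is asymptotically regular. Proposition \ref{pro} gives the two ends of the bound at once.

\begin{Cor}\label{cor:ends}
Under the conditions of Theorem \ref{thm:bound}, the minimax half-width has order $r$. It is asymptotic to $z(8\rho\int_0^1\sigma_0^3dt)^{1/2}$ if and only if $h=o(\rho)$. If $\rho=o(h)$, it is asymptotic to $(8zh/\sqrt3)^{1/2}(\int_0^1\sigma_0^{8/3}dt)^{3/4}$.
\end{Cor}

\begin{Rem}
Without noise, a look-ahead $H=n^{-\gamma}$ with $1<\gamma<2$ is a vanishing fraction of one sampling interval. It nevertheless raises the minimax error to order $(H\log n)^{1/4}$, far above $n^{-1/2}$. With noise, the two effects are of comparable size when $\sigma h=\rho$. The simulations of Li, Zhang and Zheng (2013) use $\sigma=0.02$, $\omega=0.0005$ and $n=46{,}800$. For these values $\sigma h=\rho$ at $nH\approx3\times10^{-5}$, which is about 15 microseconds in a trading day of 6.5 hours.
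\end{Rem}

\subsection{Attaining the bound: Filtering and Tracking}

Keep only the first observation in each cell, and call it $(t_j,Y_j)$. Group the cells into consecutive blocks $J$ whose lengths $|J|$ lie between $\sqrt r$ and $3\sqrt r$. Let $\vs_J$ be the value of $\sigma_0$ at the start of $J$.

For $0<c<1$, let $\mathbb V_c$ be the set of odd functions whose difference quotients lie in $[c,1/c]$. Choose a nonrandom $v_J\in\mathbb V_c$ for each block. Number the cells of the block $1,\dots,N$, and put
\[
k=\lceil nr^2\rceil,\qquad \kappa=(1+n\rho/\vs_J)^{-1},\qquad x_k=a_k=\frac1k\sum_{j=1}^kY_j .
\]
For $k<j\le N$ define
\begin{equation}\label{eq:rec}
x_j=x_{j-1}+\kappa(Y_j-x_{j-1}),\qquad
a_j=a_{j-1}+\frac{\vs_J}{nr}\,v_J\Big(\frac{x_{j-1}-a_{j-1}}{\vs_Jr}\Big).
\end{equation}
The sequence $x$ filters out the noise, and $a$ follows $x$ at a controlled speed. The estimator is
\begin{equation}\label{eq:est}
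\hIV=\sum_JS_J,\qquad S_J=\sum_{j=k+1}^N(2Y_j-a_j-a_{j-1})(a_j-a_{j-1}).
\end{equation}

For $v\in\mathbb V_c$, let $\pi_v(y)\propto\exp(-2\int_0^yv)$ be a probability density, and set
\[
A(v)=2\int|v|\pi_v,\qquad V(v,\varrho)=4\varrho+4\int(y^2+\varrho^2v^2)\pi_v,
\]
\[
\cB_n=\frac hr\sum_J|J|\vs_J^2A(v_J),\qquad
\cV_n=r^2\sum_J|J|\vs_J^4V\Big(v_J,\frac{\rho}{\vs_Jr^2}\Big).
\]

\begin{Thm}\label{thm:est}
Assume C(5), fix $c$, and let $\eta_n\to0$. Along any sequence of models from $\cM_n(\eta_n)$,
\[
\hIV-\IV=M_n+B_n,\qquad \frac{M_n}{\sqrt{\cV_n}}\Longrightarrow N(0,1),\qquad |B_n|\le\cB_n+o_p(r).
\]
\end{Thm}

The proof is in Section \ref{sec:est}. Since $\cV_n\asymp r^2$, the limits $\hIV\pm(\cB_n+z\sqrt{\cV_n})$ are asymptotically valid. Their half-width comes arbitrarily close to $\cR_n$ when the densities $\pi_{v_J}$ nearly solve \eqref{eq:E}. The ideal feedback $-\pi_*'/(2\pi_*)$ vanishes on $[-b,b]$. The tracker should therefore stand still while it is close to the filter, because each of its moves exposes the estimator to the choice of times.

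\begin{Rem}
Let $\omega>0$ be fixed, let $nH\to0$, and take $v_J(y)=\vs_Jy$. Theorem \ref{thm:est} then gives
\[
n^{1/4}\big(\hIV-\IV\big)\Longrightarrow N\Big(0,\,8\omega\int_0^1\sigma_0^3dt\Big)
\]
for every sampling rule in the class, with no condition on the limits of tricity or of durations. This statement is local in the volatility and uses C(3). The theorems of Li, Zhang and Zheng (2013) and Koike (2017) allow general stochastic volatility and longer gaps.
\end{Rem}

\subsection{The limits of Bias Correction}

One might hope to estimate $B_n$ and subtract it, as is done for stopping times, perhaps at the price of a larger variance. This cannot be done at the optimal rate.

\begin{Cor}\label{cor:nobias}
Assume the conditions of Theorem \ref{thm:bound}, and suppose that $h$ is not $o(\rho)$. Then there are no estimators $S_n$ and constants $0<s_n=O(r)$ such that $(S_n-\IV)/s_n\Longrightarrow N(0,1)$ for every $\eta_n\to0$ and every sequence of models from $\cM_n(\eta_n)$.
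\end{Cor}

\begin{proof}
Such estimators would give $\lim_{\eta\downarrow0}\limsup_nR_n(\eta)/r\le Cz$, with $C$ independent of $\alpha$. On the other hand $h/r^2$ is bounded away from zero along a subsequence. There $\cR_n\ge\cR(\sigma_0;h,0)\ge c\,r\sqrt z$, with $c>0$ independent of $\alpha$. For $\alpha$ close to $1/2$ this contradicts Theorem \ref{thm:bound}.
\end{proof}

\section{Concluding remarks}

Under Gaussian noise and C(5)--C(6), formula \eqref{eq:R} is the exact local price of an unknown sampling rule with short look-ahead. Dependence of the times on the past costs nothing relative to the regular grid. Dependence on the near future matters once $nH\log\frac1{nH}$ is comparable to the noise variance. From then on, confidence limits of optimal order must allow for a bias.

We have not treated data-driven tuning, look-ahead of order $1/n$ or more, or sharp lower bounds for non-Gaussian noise. When $h\asymp\rho$, our least favourable models respond to past recorded prices. We do not know whether the constant is smaller if such feedback is ruled out.

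\appendix
\section{Proofs}

Constants $C,c>0$ may differ between occurrences, and $\|\cdot\|_p$ is the $L^p$ norm. For a process $Z$ we write $\Delta_jZ=Z_{j/n}-Z_{(j-1)/n}$.

\subsection{Prerequisites}

We use two standard facts. The first is the Burkholder--Davis--Gundy (BDG) inequality in the form $\|M_t\|_p\le C\sqrt p\,\|\langle M\rangle_t^{1/2}\|_p$, valid for continuous martingales starting at $0$ and $p\ge2$ (Barlow and Yor, 1982).

The second follows from Le Cam's third lemma and the Neyman--Pearson lemma. If $\log(dP_*/dP)\Longrightarrow N(-\zeta^2/2,\zeta^2)$ under $P$, then for any events $F_n$,
\begin{equation}\label{eq:NP}
P_*(F_n)\ge\tfrac12\quad\text{implies}\quad\liminf P(F_n)\ge\Phi(-\zeta).
\end{equation}

\begin{Lem}\label{lem:levy}
Let $0<H<1/n$ and $\sigma_t\le\bar\sigma$ on $[(j-1)/n,j/n+H]$. Let $\Xi$ be the supremum of $|X_{t+H}-X_t|$ over $t$ in cell $j$. Then $\|(\Xi-\bar\sigma h)_+\|_2\le C\sqrt H$.
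\end{Lem}

\begin{proof}
Let $K=\lceil1/(nH)\rceil$. The Dambis--Dubins--Schwarz theorem gives a Brownian motion $B$ with $\Xi\le\bar\mu H+\bar\sigma\sqrt H\max_{l\le K}\Xi_l$, where
\[
\Xi_l=\sup\{|B_{u'}-B_u|:\ l-1\le u\le l,\ 0\le u'-u\le1\}.
\]
Gaussian concentration gives $P(\Xi_l>C+x)\le e^{-x^2/2}$. Hence $P(\max_l\Xi_l>C+\sqrt{2\log K}+x)\le e^{-x^2/2}$ for $x\ge0$, and the claim follows.
\end{proof}

\begin{Lem}\label{lem:stab}
Suppose that $u_j=(1-c_{j-1})u_{j-1}+D_j-D_{j-1}$ for $j>k$, where the $c_j$ are arbitrary random variables in $[c/k,C/k]\subset[0,1]$. Then for $p\ge1$,
\[
\|u_j\|_p\le\frac Ck\sum_{i=k}^{j-1}e^{-c(j-i-1)/k}\|D_j-D_i\|_p+e^{-c(j-k)/k}\big(\|u_k\|_p+\|D_j-D_k\|_p\big).
\]
\end{Lem}

\begin{proof}
We have $D_j-u_j=(1-c_{j-1})(D_{j-1}-u_{j-1})+c_{j-1}D_{j-1}$. With $\Pi_i=\prod_{l=i}^{j-1}(1-c_l)$, iteration gives
\[
u_j=\sum_{i=k}^{j-1}c_i\Pi_{i+1}(D_j-D_i)+\Pi_k(u_k+D_j-D_k).
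\]
Bound the weights pathwise and apply Minkowski's inequality.
\end{proof}

\subsection{Proof of Proposition \ref{pro}}

Let $\varrho>0$. After a shift, $\Lambda(b)-b^2$ is the lowest Neumann eigenvalue on $(0,\infty)$ for the potential $x^2+2bx$. It is simple, positive and increasing in $b$. By perturbation theory for quadratic forms (Kato, 1976, Chapter VII), it depends continuously on $b$, and so does the normalized eigenfunction in the form norm. Thus $b\Lambda(b)-b^3/3=b(\Lambda(b)-b^2)+2b^3/3$ is an increasing homeomorphism of $[0,\infty)$. This determines $b$. Write $\Lambda=\Lambda(b)$.

The odd function $v_*=-\pi_*'/(2\pi_*)$ is continuous and vanishes on $[-b,b]$. Outside this interval it solves
\begin{equation}\label{eq:ric}
\varrho^2(v_*'-v_*^2)=\Lambda-y^2 .
\end{equation}
We claim that $v_*$ is Lipschitz. On $(b,\infty)$ the function $\varrho^2v_*'f^2=(\Lambda-y^2)f^2+\varrho^2(f')^2$ is integrable and has derivative $-2yf^2$. Therefore
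\[
\varrho^2v_*'(y)\pi_*(y)=2\int_y^\infty x\pi_*(x)\,dx>0 .
\]
So $v_*>0$ there, and \eqref{eq:ric} gives $x\le2\varrho v_*(x)$ for large $x$. Inserting this in the last integral yields $v_*'\le2/\varrho$ for large $y$, which proves the claim.

Put $\varphi(y)=\int_0^y(\Lambda-x^2)1_{\{|x|\le b\}}dx$. Then $|\varphi|\le\theta$, and $\varphi(y)=\theta\operatorname{sign}y$ for $|y|\ge b$. For any admissible $\pi$, integration by parts gives
\[
\theta\int|\pi'|\ge\int\varphi'\pi,\qquad
\frac14\int\frac{(\pi')^2}\pi\ge-\int v_*\pi'-\int v_*^2\pi=\int(v_*'-v_*^2)\pi .
\]
Both are equalities for $\pi=\pi_*$. Since $\varphi'+y^2+\varrho^2(v_*'-v_*^2)=\Lambda$ almost everywhere, (i) follows.

For $\theta=0$ we have $b=0$, $f=e^{-y^2/(2\varrho)}$ and $\Lambda=\varrho$. For $\varrho=0$, define $b=(3\theta/2)^{1/3}$, $\Lambda=b^2$, and $\varphi$ as above. Then $\varphi'+y^2\ge b^2$, so $\cE\ge b^2$. Conversely, take $v(y)=\iota y+\iota^{-1}(|y|-b)_+\operatorname{sign}y$. As $\iota\downarrow0$, the value of \eqref{eq:E} at $\pi_v$ tends to $b^2$. This proves (ii).

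When $\varrho>0$, the choice $v=v_*+\iota y$ approaches the infimum by dominated convergence. In all cases, therefore,
\begin{equation}\label{eq:approx}
\inf_{c>0}\inf_{v\in\mathbb V_c}\{\theta A(v)+\tfrac14V(v,\varrho)\}=\varrho+\cE(\theta,\varrho).
\end{equation}

Rescaling $\pi$ shows that
\begin{equation}\label{eq:scal}
\cE(s^3\theta,s^2\varrho)=s^2\cE(\theta,\varrho),\qquad s>0.
\end{equation}
In particular $\cE\le C(\varrho+\theta^{2/3})$, and $\cR$ is homogeneous of degree $1/2$. The function $\cE$ is upper semicontinuous as an infimum of continuous functions. It is lower semicontinuous by monotonicity and scaling. The same two arguments then apply to $\cR$. For $(h,\rho)\ne(0,0)$, the expression in \eqref{eq:R} tends to infinity as $\lambda\to0$ or $\infty$, so its infimum is attained. Since $\cE$ is strictly increasing in $\theta$, (iii) follows. \qed

\medskip
The lower bound uses one more property of this solution. If $\varrho>0$, let $y$ be the stationary solution of $dy=-v_*(y)dt+dB$, where $B$ is a Brownian motion. If $\varrho=0<\theta$, let $y$ be $B$ reflected at $\pm b$ and started from the uniform density, which we then call $\pi_*$; in this case put $v_*=0$. In both cases $y$ is ergodic with marginal density $\pi_*$. Define
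\[
g(y)=y+\varrho v_*(y),\qquad\psi=\varphi+\varrho g,\qquad Q(\theta,\varrho)=\int g^2\pi_* .
\]

\begin{Lem}\label{lem:dual}
The derivative $\psi'$ is bounded and continuous, and
\[
d\psi(y_t)=\psi'(y_t)\,dB_t-g(y_t)\,dt,\qquad 2\int\psi'\pi_*=\varrho+\cE+Q .
\]
Moreover $Q$ is continuous in $\theta$, $\varrho\le Q\le\varrho+\cE$, and $Q(\theta,0)=\frac13(3\theta/2)^{2/3}$.
\end{Lem}

\begin{proof}
If $\varrho=0$, then $\psi=b^2y-y^3/3$ on $[-b,b]$ and $\psi'(\pm b)=0$. All claims follow by direct calculation.

Let $\varrho>0$. By \eqref{eq:ric}, $\psi'=\varrho+\Lambda-y^2+\varrho^2v_*^2$ on all of $\mathbb R$. Outside $[-b,b]$ this equals $\varrho+\varrho^2v_*'$, which is bounded. Differentiation gives $\psi\in C^2$ and $\frac12\psi''-v_*\psi'=-g$, so It\^o's formula applies.

Since $\int yv_*\pi_*=1/2$, part (i) gives $\varrho\le Q=\varrho+\cE-2\theta\pi_*(0)$. This is continuous in $\theta$. Finally, using $\pi_*'=-2v_*\pi_*$ and $(\psi'\pi_*)'=-2g\pi_*$, we can integrate by parts in two ways:
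\[
\int\psi'\pi_*=2\int\psi v_*\pi_*=2\theta\pi_*(0)+2\varrho\int gv_*\pi_*,\qquad
\int\psi'\pi_*=2\int yg\pi_* .
\]
Their sum is $2\theta\pi_*(0)+2Q=\varrho+\cE+Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:est}

The event that observation $i$ is the first in a given cell belongs to $\cF_{T_i-}$. Hence the retained times $T_j=t_j+H$ are stopping times, and the retained errors satisfy C(4). The increments of $W$ after $T_j$ are independent of $\cF_{T_j}$. It follows that $\xi_j$ is independent of $(W,\xi_1,\dots,\xi_{j-1})$. Thus the $\xi_j$ are i.i.d.\ and independent of $W$.

Steps 1--3 concern one block. To obtain estimates that are uniform over blocks, it suffices to treat an arbitrary sequence $J=J_n$ and pass to subsequences. We may then assume that $v_J\to v\in\mathbb V_c$ locally uniformly and that $\rho/(\vs_Jr^2)\to\varrho$. The functionals $A$ and $V$ are continuous under this convergence.

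We shift time so that $J$ starts at $0$. We also divide the prices, $\omega$ and $\rho$ by $\vs_J$, leaving $r$ and $h$ unchanged. Then $\vs_J=1$, and $\sigma_t=1+o(1)$ uniformly on the block and the next cell.

\subsubsection*{Step 1: An exact decomposition}

Write $\Delta a_j=a_j-a_{j-1}$, which is $\cF_{T_{j-1}}$-measurable. Let $a(t)=a_{j-1}$ on $(T_{j-1},T_j]$, and let $U_j=X_{t_j}-X_{T_j}$. Note that
\[
(2X_{T_j}-a_j-a_{j-1})\Delta a_j=(X_{T_j}-a_{j-1})^2-(X_{T_j}-a_j)^2 .
\]
Summing, and applying It\^o's formula to $(X_t-a_{j-1})^2$ on each $(T_{j-1},T_j]$, we get
\begin{align}
S_J={}&\int_{T_k}^{T_N}\sigma_t^2dt+M_J+2\sum_jU_j\Delta a_j+2\int_{T_k}^{T_N}(X_t-a(t))\mu_t\,dt\notag\\
&+(X_{T_k}-a_k)^2-(X_{T_N}-a_N)^2,\label{eq:dec}
\end{align}
where
\[
M_J=2\int_{T_k}^{T_N}(X_t-a(t))\sigma_t\,dW_t+2\omega\sum_j\xi_j\Delta a_j .
\]
By C(4) and the moment bounds of Step 2, $M_J$ is the terminal value of a square integrable martingale.

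\subsubsection*{Step 2: Comparison with a stationary system}

Put $e_j=X_{j/n}-x_j$ and $y_j=x_j-a_j$. From \eqref{eq:rec},
\begin{equation}\label{eq:e}
e_j=(1-\kappa)^{j-k}e_k+\sum_{i=k+1}^j(1-\kappa)^{j-i}\big\{(1-\kappa)\Delta_iX-\kappa\omega\xi_i+\kappa(X_{i/n}-X_{t_i})\big\}.
\end{equation}
Here $\|e_k\|_4\le Cr$ and $\kappa\ge c/k$. The three sums have $L^4$ norms at most $C(\rho+1/n)^{1/2}$, $C\rho^{1/2}$ and $Cn^{-1/2}$. For the last one we bound $|X_{i/n}-X_{t_i}|$ by the oscillation of $X$ on the cell. Thus $\|e_j\|_4\le Cr$. Lemma \ref{lem:stab} with $u_j=y_j$ and $D_j=x_j$ now gives
\begin{equation}\label{eq:mom}
\|y_j\|_4\le Cr,\qquad\|\Delta a_j\|_4\le C/(nr).
\end{equation}

Extend $W$ to negative times by an independent Brownian motion. If $\varrho=0$, set $\bar e=0$. If $\varrho>0$, split the cells into groups of size $l$, where $l\to\infty$ and $l=o(k)$. The central limit theorem holds in the quadratic Wasserstein distance. So on an extended space there is a two-sided Brownian motion $W'$, independent of $W$, with the following property. Over each group, $n^{-1/2}\sum\xi_i$ differs from the increment of $W'$ by a centred variable of variance $o(l/n)$, and these differences are independent. Set
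\[
\bar e_t=\int_{-\infty}^te^{-(t-s)/(\varrho r^2)}\,(dW_s-dW'_s).
\]
In both cases,
\begin{equation}\label{eq:ecomp}
\|e_j-\bar e_{j/n}\|_2\le o(r)+Cre^{-c(j-k)/k}.
\end{equation}
For $\varrho=0$ this follows from the bounds after \eqref{eq:e}. For $\varrho>0$ we have $\kappa\sim(n\varrho r^2)^{-1}$ and $\kappa\omega\sim n^{-1/2}$. At an $L^2$ cost of $o(r)$ we can replace $X$ by $W$ in \eqref{eq:e}. At the same cost we can replace the kernels in $e_j$ and $\bar e_{j/n}$, on $(k/n,j/n]$, by a common kernel that is constant on groups. The coupling then gives \eqref{eq:ecomp}.

Let $I=W-\bar e$. When $\varrho>0$, we have $E\bar e_t^2=\varrho r^2$ and $dI_t=\bar e_t\,dt/(\varrho r^2)+dW'_t$. The covariances of $\bar e_t$ with the two parts of $dI_s$ cancel for $s<t$. So in both cases $I$ has the increments of a standard Brownian motion, and $\bar e_t$ is independent of those before $t$.

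Since the slopes of $v$ are bounded below, the equation $d\bar y_t=-r^{-1}v(\bar y_t/r)dt+dI_t$ is contracting. It has a stationary solution that is a function of the past increments of $I$. The process $(\bar e_{r^2t},\bar y_{r^2t})/r$ has a law that does not depend on $n$. It is stationary and ergodic, being a shift-covariant function of Brownian increments. Its marginal law is $N(0,\varrho)\otimes\pi_v$.

The sequence $\bar y_{j/n}$ obeys the recursion of $y_j$ with $\Delta_jI$ in place of $x_j-x_{j-1}$, up to errors of $L^2$ norm $o(r/k)$ per step. Apply Lemma \ref{lem:stab} to $u_j=y_j-\bar y_{j/n}$. Apart from the cumulated errors, the input is
\[
D_j=x_j-I_{j/n}=(X-W)_{j/n}-(e_j-\bar e_{j/n}).
\]
Including those errors, $\|D_j-D_i\|_2\le o(r)\{1+(j-i)/k\}+Cre^{-c(i-k)/k}$ for $i<j$. Hence
\begin{equation}\label{eq:ycomp}
\|y_j-\bar y_{j/n}\|_2\le o(r)+Cre^{-c(j-k)/k}.
\end{equation}

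\subsubsection*{Step 3: Averages over a block}

The interval $(T_{j-1},T_j]$ lies in $((j-2)/n,(j+1)/n]$, and $k=o(N)$. So \eqref{eq:ecomp} and \eqref{eq:ycomp} give
\[
E\int_{T_k}^{T_N}(X_t-a(t)-\bar e_t-\bar y_t)^2dt=o(r^2|J|).
\]
Since $|J|/r^2\to\infty$, the ergodic theorem yields the following, with each $o(1)$ in $L^1$:
\begin{align}
4\int_{T_k}^{T_N}(X_t-a(t))^2\sigma_t^2dt+4\omega^2\sum_j(\Delta a_j)^2&=r^2|J|\{V(v,\varrho)+o(1)\},\label{eq:var}\\
2\sum_j|\Delta a_j|&=r^{-1}|J|\{A(v)+o(1)\},\label{eq:tv}\\
\int_{T_k}^{T_N}(X_t-a(t))\mu_t\,dt&=r|J|\,o(1).\notag
\end{align}
In the last line we used C(1) to replace $\mu_t$ by $\mu_0$, and the fact that $\bar e+\bar y$ is centred.

If $H=0$, then $U_j=0$. Otherwise $\sqrt H=o(h)$, and Lemma \ref{lem:levy} gives $\|(|U_j|-h)_+\|_2=o(r^2)$. With \eqref{eq:mom} and \eqref{eq:tv}, this bounds $2|\sum_jU_j\Delta a_j|$ by $(h/r)|J|A(v_J)$ plus a term of mean $o(r|J|)$.

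The two squares in \eqref{eq:dec} are $O(r^2)$ in $L^1$. So is the difference between $\int_{T_k}^{T_N}\sigma_t^2dt$ and $\int_J\sigma_t^2dt$. These terms are $o(r|J|)$ because $|J|\asymp\sqrt r$.

\subsubsection*{Step 4: Summing over blocks}

Undo the rescaling and let $M_n=\sum_JM_J$. Step 3 proves the bound on $B_n$. By \eqref{eq:mom}, the fourth powers of the martingale's jumps have total mean at most $Cn\omega^4(nr)^{-4}\le Cr^4/n$. Likewise $\omega^2\sum(\xi_j^2-1)(\Delta a_j)^2$ has $L^2$ norm $O(r^2/\sqrt n)$. Together with \eqref{eq:var}, this shows that the quadratic variation is $\cV_n(1+o_p(1))$. The martingale central limit theorem (Jacod and Shiryaev, 2003, Chapter VIII) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:bound}}\label{sec:bound}

It is enough to argue along subsequences on which $(h,\rho)/r^2\to(h_0,\rho_0)$. Then $h_0+\rho_0=1$, and Proposition \ref{pro} gives $\cR_n/r\to\cR_0:=\cR(\sigma_0;h_0,\rho_0)>0$. To a volatility level $s$ and a multiplier $\lambda$ we attach the parameters
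\begin{equation}\label{eq:par}
\theta=\frac{h_0}{\lambda s^2},\qquad\varrho=\frac{\rho_0}s .
\end{equation}
By \eqref{eq:scal}, the integrand of \eqref{eq:R} at level $s$ equals $s^4\{\varrho+\cE(\theta,\varrho)\}$.

\subsubsection*{Step 1: The upper bound}

Let $\lambda$ attain $\cR_0$, and fix $\iota>0$. The range of $\sigma_0$ is compact and $\cE$ is continuous. So a single class $\mathbb V_c$ contains, for each $s$ in that range, a function within $\iota$ of the infimum in \eqref{eq:approx}. Choose the $v_J$ accordingly. Then
\[
\frac{\cB_n+z\sqrt{\cV_n}}r\le\frac{z^2}\lambda+\frac{\cB_n}r+\frac{\lambda\cV_n}{4r^2}\le\cR_0+C\iota+o(1).
\]
Theorem \ref{thm:est} gives $\limsup R_n(\eta_n)/r\le\cR_0+C\iota$ for every sequence $\eta_n\to0$. A diagonal argument turns this into the stated double limit.

\medskip
For the lower bound, fix $\eta$ and $0<\iota<\eta/5$. Take a step function $\vs$ with $|\vs/\sigma_0-1|\le\iota$. Put $\vs_j=\vs(j/n)$, and let $\vs^{(n)}$ be the function equal to $\vs_j$ on cell $j$.

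\subsubsection*{Step 2: Moving prices by selecting times}

We describe a discrete experiment and show that it can be realized in $\cM_n(\eta)$. Suppose first that $h_0>0$. Then $H\ge n^{-3}$ for large $n$, and the second alternative of C(6) holds. Put
\[
D=H\log^2n,\qquad K=\Big\lfloor\frac1{nD\log n}\Big\rfloor,\qquad p=\frac{\log^2n}K .
\]
By C(6), $\log(1/p)\sim L:=\log\frac1{nH}$. Divide the final part of each cell, of length $KD$, into $K$ \emph{trials} of length $D$.

Let $T_j$ be the right end of trial number $\min(\mathsf N_j,K)$ in cell $j$, where the $\mathsf N_j$ are independent geometric variables with success probability $p$. Put $T_0=0$ and
\[
q_j=\int_{T_{j-1}}^{T_j}\vs^{(n)}(t)^2dt=\frac{\vs_j^2}n\Big(1+O\Big(\frac1{\log n}\Big)\Big),\qquad\Omega_j=\omega^2+\iota\vs_j^2H .
\]
Take an initial value $Z_0$, an auxiliary variable $\cU$ and standard normal variables $G_j,G_j'$. All are independent of each other and of the times. Define
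\begin{equation}\label{eq:ideal}
Z_j=Z_{j-1}+\sqrt{q_j+d_j}\,G_j,\qquad Y_j=Z_j+m_j+\sqrt{\Omega_j}\,G_j' .
\end{equation}
Here $d_j$ is a function of the history $(\cU,Z_0,(T_i,Z_i,Y_i)_{i<j})$, and $m_j$ is a function of this history and of $(T_j,Z_j)$. We require
\begin{equation}\label{eq:cons}
|d_j|\le\frac{\iota\vs_j^2}{2n},\qquad|m_j|\le(1-\iota)\vs_jh .
\end{equation}

\begin{Lem}\label{lem:select}
For large $n$ and any such rules, $\cM_n(\eta)$ contains a model with one observation per cell and the following properties. The joint law of $\cU$, $X_0$ and $(t_j+H,X_{t_j+H},Y_j)_{j\le n}$ is within $o(1)$ in total variation of that of $\cU$, $Z_0$ and $(T_j,Z_j,Y_j)_{j\le n}$. Moreover
\begin{equation}\label{eq:IV}
\IV=\frac1n\sum_j\vs_j^2+\sum_jd_j .
\end{equation}
\end{Lem}

\begin{proof}
We build the model cell by cell, with $X_0=Z_0$ and $\mu=0$. Let $\sigma_t^2=\vs_j^2+2nd_j$ on the middle half of cell $j$, and $\sigma_t^2=\vs_j^2$ on the rest. This gives C(2) and \eqref{eq:IV}.

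The times are chosen by von Neumann's rejection method. At the end of a trial $[u-D,u]$ in cell $j$, compute
\[
\ell=\frac HD(X_u-X_{u-D}),\qquad R=X_{u-H}-X_u+\ell .
\]
The bridge value $R$ is independent of $\cF_{u-D}\vee\sigma(X_u)$. Its density $f_0$ is that of $N(0,\vs_j^2H(1-H/D))$.

Let $m$ be the value that the rule assigns to $m_j$ when $(T_j,Z_j)=(u,X_u)$. Let $\bar\ell$ be $\ell$ truncated at $\pm\vs_j\sqrt H$, and let $f_1$ be the density of $N(m+\bar\ell,\iota\vs_j^2H)$. Maximizing the ratio of the two normal densities gives
\[
\sup\frac{f_1}{f_0}\le\iota^{-1/2}\exp\Big\{\frac{((1-\iota)\sqrt{2L}+1)^2}{2(1-H/D-\iota)}\Big\}=e^{(1-\iota+o(1))L}\le\frac1p .
\]
Using an independent uniform variable, accept the trial with probability $pf_1(R)/f_0(R)$. At the first acceptance set $t_j=u-H$ and record $Y_j=X_{t_j}+\omega\xi_j$. If all $K$ trials are rejected, use the last one.

The filtration is generated by $W$, by $Z_0$, $\cU$ and the uniforms from time $0$ on, and by each $\xi_j$ from time $t_j+H$ on. Assumption \ref{ass}, C(3) and C(4) then hold.

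Condition on $X_u$ and on everything used before the trial. The acceptance probability is exactly $p$, and given acceptance $R$ has density $f_1$. So the number of trials up to the first acceptance is geometric, and it is independent of the values of $X$ at the endpoints of the trials. Given that number, the increment of $X$ since the previous decision time is $N(0,q_j+d_j)$. On acceptance, provided $\bar\ell=\ell$, the variable $X_{u-H}-X_u$ is conditionally $N(m,\iota\vs_j^2H)$.

This is \eqref{eq:ideal}, except when some cell has no acceptance or some $\ell$ is truncated. These events have probability at most $ne^{-\log^2n}+2n^3e^{-(\log^2n)/2}$, which tends to $0$.
\end{proof}

If $h_0=0$ we shall need only $m_j=0$. We then use \eqref{eq:ideal} with $T_j=j/n$ and $\Omega_j=\omega^2$. It is realized exactly by the same volatility process, with $t_j=j/n$ and $Z_j=X_{j/n}$.

\subsubsection*{Step 3: The least favourable direction}

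For each value $s$ of $\vs$, take the objects of Lemma \ref{lem:dual} at the parameters \eqref{eq:par}. By that lemma, $\lambda^2\int_0^1\vs^4Q\,dt$ is continuous in $\lambda$. It tends to $0$ as $\lambda\to0$ and to $\infty$ as $\lambda\to\infty$. Choose $\lambda$ so that it equals $z^2$. Then
\begin{equation}\label{eq:gain}
\lambda\int_0^1\vs^4(\varrho+\cE+Q)\,dt\ge\cR(\vs;h_0,\rho_0)\ge(1-\iota)^2\cR_0,
\end{equation}
where the last step uses monotonicity and homogeneity.

Let $\chi$ be smooth with $0\le\chi\le1-2\iota$. Let it vanish near $0$, near $1$ and near the jumps of $\vs$, and equal $1-2\iota$ outside a sufficiently small set.

Let $I$ be a Brownian motion, to be specified below. For each value of $\vs$, run the corresponding stationary diffusion at speed $r^{-2}$, with driving term $dI_t/r$. Write $y_t$ for the one that belongs to $\vs(t)$. With $\vs=\vs(t)$ and $\chi=\chi(t)$, define
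\[
\begin{aligned}
\Psi_t&=r^2\lambda\chi\vs^3\psi(y_t),&\qquad m(t)&=-r^2\lambda\chi\vs^3\varphi(y_t),\\
\delta_t&=r\lambda\chi\vs^2\psi'(y_t),&\beta_t&=\lambda\chi\vs^2g(y_t).
\end{aligned}
\]
Lemma \ref{lem:dual} gives $|\delta_t|\le Cr$ and
\begin{equation}\label{eq:Psi}
d\Psi_t=\vs(\delta_t\,dI_t-\beta_t\,dt)+O(r^2)\,dt,\quad
\Psi_t+m(t)=\rho_0r^2\beta_t,\quad|m(t)|\le(1-2\iota)\vs h_0r^2 .
\end{equation}
The $O(r^2)$ term comes from $\chi'$. It is meant in $L^2$, and it holds pathwise if $\rho_0=0$. By stationarity and continuity,
\begin{equation}\label{eq:cont}
\|\delta_t-\delta_s\|_2=o(r),\quad\|\beta_t-\beta_s\|_2=o(1)\qquad\text{uniformly for }|t-s|=o(r^2).
\end{equation}
The ergodic theorem and \eqref{eq:gain} give, in probability,
\begin{equation}\label{eq:lim}
\int_0^1\beta_t^2dt\to\zeta^2<z^2,\qquad\frac2r\int_0^1\vs^2\delta_t\,dt\to\mathcal D>(1-5\iota)\cR_0 .
\end{equation}

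The variable $\cU$ consists of the initial values of the diffusions and $n$ independent Brownian bridges. The bridges fill in $I$ within the cells once the increments $\Delta_jI$ are given.

Let $P_*$ denote \eqref{eq:ideal} with $d_j=m_j=0$. Steps 4 and 5 construct rules satisfying \eqref{eq:cons} whose law $P_+$ has the two properties
\begin{equation}\label{eq:goal}
\sum_jd_j=2\int_0^1\vs^2\delta_t\,dt+o_p(r),\qquad
\log\frac{dP_*}{dP_+}=-\int_0^1\beta\,dI-\frac12\int_0^1\beta^2dt+o_p(1).
\end{equation}
The likelihood ratio refers to a set of variables from which the data can be generated, up to $o(1)$ in total variation, by a randomization common to $P_*$ and $P_+$. The times have the same law under both, and we condition on them throughout.

\subsubsection*{Step 4: The case $\rho_0>0$}

Here $\rho\sim\rho_0r^2$, $n\rho\to\infty$ and $\Omega_j\sim\omega^2=n\rho^2$. Let $Z_0\sim N(0,\rho)$. Under $P_*$ the Kalman filter has mean $\widehat Z_j$, prediction variance $\Sigma_j$ and gain $\kappa_j=\Sigma_j/(\Sigma_j+\Omega_j)$. Here $\Sigma_1=\rho+q_1$ and $\Sigma_j=q_j+(1-\kappa_{j-1})\Sigma_{j-1}$.

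As long as $w_j=\Sigma_j/\rho$ is bounded,
\[
w_j-w_{j-1}=(n\rho)^{-1}\{\vs_j^2-w_{j-1}^2+o(1)\}.
\]
So $w_j$ stays in a compact subset of $(0,\infty)$, and it relaxes to $\vs_j$ on a scale of $n\rho=o(n)$ steps. Consequently $\kappa_j\asymp1/(n\rho)$ for all $j$, and $\kappa_j\sim\vs_j/(n\rho)$ uniformly near the support of $\chi$.

Let $\bar\delta_j$ be the average of $\delta$ over the interval of length $r^{5/2}$ that ends at $(j-1)/n$, with $\delta=0$ at negative times. Put
\[
\vartheta_j=\vs_j\rho\bar\delta_j,\qquad\kappa_j^+=\frac{\Sigma_j+\vartheta_j}{\Sigma_j+\vartheta_j+\Omega_j},
\]
and choose the rules
\[
m_j=m\Big(\frac{j-1}n\Big),\qquad d_1=0,\qquad d_j=\vartheta_j-(1-\kappa_{j-1})(1-\kappa_{j-1}^+)\vartheta_{j-1}.
\]
We define $I$ recursively, by letting $\sqrt n\,\Delta_jI$ be the standardized innovation $G_j^\circ$ of $Y_j$ under $P_+$. Then $d_j$ and $m_j$ depend only on $\cU$ and on the earlier times and observations. The filter under $P_+$ is therefore Gaussian given these variables. The $G^\circ_j$ are i.i.d.\ standard normal and independent of $\cU$ and the times, so $I$ is a Brownian motion.

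Raising a prediction variance by $\vartheta_j$ raises the posterior variance by $(1-\kappa_j)(1-\kappa_j^+)\vartheta_j$. By induction, the filter under $P_+$ has prediction variance $\Sigma_j+\vartheta_j$ and gain $\kappa_j^+$. Call its mean $\widehat Z_j^+$.

We have $n|\vartheta_j-\vartheta_{j-1}|\le C\rho\,r^{-3/2}\le C\sqrt r$ and
\[
d_j=\vartheta_j-\vartheta_{j-1}+(2+o(1))\vs_{j-1}^2\bar\delta_{j-1}/n .
\]
With \eqref{eq:Psi} and \eqref{eq:cont}, this gives \eqref{eq:cons} and the first half of \eqref{eq:goal}.

Let $\Gamma_j=\widehat Z_j^+-\widehat Z_j$. The conditional means of $Y_j$ under the two laws differ by $\nu_j=\Gamma_{j-1}+m_j$. The two filter equations give
\[
\Gamma_j-\Gamma_{j-1}=-\kappa_j\nu_j+(\kappa_j^+-\kappa_j)(\Sigma_j+\vartheta_j+\Omega_j)^{1/2}G_j^\circ
=-\kappa_j\nu_j+(1+o(1))\vs_j\bar\delta_j\Delta_jI,
\]
where the factor $1+o(1)$ is predictable and uniform.

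Set $\gamma_j=\Gamma_j-\Psi_{j/n}$, so that $\gamma_0=0$. By \eqref{eq:Psi} and \eqref{eq:cont}, $\gamma_j-(1-\kappa_j)\gamma_{j-1}$ is the sum of a martingale difference of $L^2$ norm $o(r/\sqrt n)$ and a term of $L^2$ norm $o(1/n)$. The $\kappa_j$ are nonrandom given the times. Hence
\[
\|\gamma_j\|_2\le o(r/\sqrt n)\sqrt{n\rho}+o(1/n)\,n\rho=o(r^2).
\]
It follows that $\nu_j=\rho\{\beta_{(j-1)/n}+o(1)\}$ in $L^2$, uniformly in $j$.

Put $b_j=\nu_j(\Sigma_j+\Omega_j)^{-1/2}$ and $u_j=\vartheta_j/(\Sigma_j+\Omega_j)$. The log likelihood ratio of $(\cU,(T_j,Y_j)_{j\le n})$ is
\[
\log\frac{dP_*}{dP_+}=-\sum_j\sqrt{1+u_j}\,b_jG_j^\circ-\frac12\sum_jb_j^2+\frac12\sum_j\{\log(1+u_j)-u_j(G_j^\circ)^2\}.
\]
The last sum is $o_p(1)$, because the $u_j$ are predictable and $\sum u_j^2\le C/(nr^2)\to0$. Since $\sqrt n\,b_j=\beta_{(j-1)/n}+o(1)$ in $L^2$, the second half of \eqref{eq:goal} follows.

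\subsubsection*{Step 5: The case $\rho_0=0$}

Now $h\sim r^2$, so $r\le Cn^{-1/4}$, and $nr^2/\log^2n\to\infty$. Let $Z_0=\widetilde Z_0=0$ and $\Delta_jI=G_j/\sqrt n$. Choose $d_j=2\vs_j^2\delta_{(j-1)/n}/n$, which gives the first half of \eqref{eq:goal}. Define recursively
\[
\widetilde Z_j=\widetilde Z_{j-1}+\sqrt{q_j}\,G_j+\nu_j,\qquad
\nu_j=\frac{\vs_j\beta_{(j-1)/n}}n+\frac{\gamma_{j-1}}{nr^2},\qquad
\gamma_j=Z_j-\widetilde Z_j-\Psi_{j/n}.
\]
The second term of $\nu_j$ keeps discretization errors from accumulating. Let $m_j$ be $\widetilde Z_j-Z_j$ truncated at $\pm(1-\iota)\vs_jh$. Then \eqref{eq:cons} holds. We show that, with probability tending to one, no truncation occurs.

We have $\sqrt n(\sqrt{q_j+d_j}-\sqrt{q_j})=\vs_j\delta_{(j-1)/n}(1+O(1/\log n))$. With \eqref{eq:Psi} this gives
\[
\gamma_j=\Big(1-\frac1{nr^2}\Big)\gamma_{j-1}+\int_{(j-1)/n}^{j/n}(\phi_t\,dI_t+\tilde\phi_t\,dt),
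\]
where $\phi_t=\vs_j(\delta_{(j-1)/n}-\delta_t)+O(r/\log n)$ and $\tilde\phi_t=\vs_j(\beta_t-\beta_{(j-1)/n})+O(r^2)$ are adapted.

Take the exponent $\bar p=\log n$. The functions $\psi'$ and $g$ are Lipschitz on $[-b,b]$. Within a cell, the increments of each reflected motion have $L^{\bar p}$ norm at most $C(\bar p/(nr^2))^{1/2}$. The BDG and Minkowski inequalities give
\[
\|\gamma_j\|_{\bar p}\le C\sqrt{\bar p}\,r\sup_t\|\phi_t\|_{\bar p}+r^2\sup_t\|\tilde\phi_t\|_{\bar p}
\le Cr^2\Big(\frac{\log n}{\sqrt{nr^2}}+\frac1{\sqrt{\log n}}\Big)=o(r^2).
\]
Since $n^{1/\bar p}=e$, we get $\max_j|\gamma_j|=o_p(r^2)$. Also $|\Psi_t|=|m(t)|\le(1-2\iota)\vs r^2$. So with probability tending to one no truncation occurs, and then $Y_j=\widetilde Z_j+\sqrt{\Omega_j}\,G_j'$ for all $j$.

Under $P_*$ the same formula holds with $\widetilde Z=Z$. In both cases the $G_j'$ are independent of $(\cU,(T_j,\widetilde Z_j)_{j\le n})$. Given $\cU$ and the times, $\nu_j$ is a function of $\widetilde Z_1,\dots,\widetilde Z_{j-1}$. The log likelihood ratio of these variables is therefore $-\sum b_jG_j-\frac12\sum b_j^2$, with $b_j=\nu_j/\sqrt{q_j}$. Again $\sqrt n\,b_j=\beta_{(j-1)/n}+o(1)$ in $L^2$, and \eqref{eq:goal} follows.

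\subsubsection*{Step 6: The lower bound}

Replacing $\chi$ by $-\chi$ gives a second law $P_-$. Put $\bar s=n^{-1}\sum_j\vs_j^2$. By \eqref{eq:IV}, \eqref{eq:lim}, \eqref{eq:goal} and the martingale central limit theorem, under $P_\pm$,
\[
\IV=\bar s\pm r\mathcal D+o_p(r),\qquad\log\frac{dP_*}{dP_\pm}\Longrightarrow N(-\zeta^2/2,\zeta^2).
\]
Let $S_n$ be any estimators. Along a further subsequence, one of the events $\{S_n\le\bar s\}$ and $\{S_n\ge\bar s\}$ has $P_*$-probability at least $1/2$.

In the first case, \eqref{eq:NP} and Step 2 give models in $\cM_n(\eta)$ with
\[
\liminf P\big(S_n-\IV<-(1-5\iota)r\cR_0\big)\ge\Phi(-\zeta)>\alpha .
\]
In the second case $P_-$ gives the same bound for the upper tail. So \eqref{eq:risk} fails for $R=(1-5\iota)r\cR_0$. Letting $\iota\downarrow0$, we obtain $\liminf_nR_n(\eta)/\cR_n\ge1$ for every $\eta$. \qed

\section*{References}
\begingroup\small
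\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altmeyer, R. and Bibinger, M. (2015). Functional stable limit theorems for quasi-efficient spectral covolatility estimators. \emph{Stochastic Process. Appl.} 125. arXiv:1401.2272.

Barlow, M. T. and Yor, M. (1982). Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times. \emph{J. Funct. Anal.} 49.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76.

Bayraktar, E. and Zhou, Z. (2013). On an optimal stopping problem of an insider. arXiv:1301.3100.

Bibinger, M. and Mykland, P. A. (2016). Inference for multi-dimensional high-frequency data with an application to conditional independence testing. \emph{Scand. J. Stat.} 43. arXiv:1301.2074.

Davis, M., Ob\l\'oj, J. and Siorpaes, P. (2018). Pathwise stochastic calculus with local times. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54. arXiv:1508.05984.

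Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Fukasawa, M. (2010). Realized volatility with stochastic sampling. \emph{Stochastic Process. Appl.} 120.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5.

Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119.

Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Kallsen, J. and Muhle-Karbe, J. (2015). Option pricing and hedging with small transaction costs. \emph{Math. Finance} 25.

Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.

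Koike, Y. (2017). Time endogeneity and an optimal weight function in pre-averaging covariance estimation. \emph{Stat. Inference Stoch. Process.} 20. arXiv:1403.7889.

Li, Y., Mykland, P. A., Renault, E., Zhang, L. and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. \emph{Econometric Theory} 30.

Li, Y., Zhang, Z. and Zheng, X. (2013). Volatility inference in the presence of both endogenous time and microstructure noise. \emph{Stochastic Process. Appl.} 123, 2696--2727.

Liu, R., Muhle-Karbe, J. and Weber, M. H. (2017). Rebalancing with linear and quadratic costs. \emph{SIAM J. Control Optim.} 55.

\L ochowski, R. M. and Mi\l o\'s, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Process. Appl.} 123.

Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39.

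Xiu, D. (2010). Quasi-maximum likelihood estimation of volatility with high frequency data. \emph{J. Econometrics} 159.

Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli} 12.

Zhang, L., Mykland, P. A. and A\"it-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{J. Amer. Statist. Assoc.} 100.

\endgroup
\end{document}
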